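# Filtered Means Have Gaussian Errors under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator Filterpd deletes about $\log(1/\delta)$ suspicious observations and averages the rest. Under bounded fourth moments, and with a sample size quadratic in the effective rank, its error is known to be at most a constant times the sub-Gaussian rate. We show that its error is itself Gaussian, up to a negligible remainder and outside an event much rarer than $\delta$. Any moment above the second suffices, and $\log(1/\delta)$ may be any $o(n)$. The approximation holds for every projection of rank $o(n)$, and for the Euclidean norm in any dimension. The filter therefore attains the exact minimax confidence radius up to a factor $1+o(1)$, for every covariance matrix. We also find the number of iterations needed, including its leading constant. Under fourth moments, a deterministic version needs $\log(1/\delta)/\log(n/\log(1/\delta))$ deletions, and no subsample average can use asymptotically fewer.

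## 1 Introduction

For Gaussian data, the error of the sample mean has a known law, and every confidence statement can be read from it. For heavy-tailed data, the central limit theorem recovers this law only at moderate confidence. Rarer errors are caused by a few large observations and can be far bigger than the Gaussian law predicts (Catoni, 2012).

Robust estimators correct the size of these errors. A particularly simple one is Filterpd, studied in *Efficient Estimators for Heavy-Tailed Machine Learning* (Anonymous) as a way to aggregate heavy-tailed gradients. The main theorem of that paper bounds its error by a constant multiple of the sub-Gaussian rate. This leaves two questions. What is the law of the error at high confidence? And how many observations have to be deleted?

Our contributions are the following:

- We couple the error of Filterpd to a Gaussian vector, with an exponentially small failure probability. The moment and sample size conditions are weaker than those of the earlier theorem.
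- We deduce that its confidence radius is asymptotically minimax for every covariance. This includes the regime in which the effective rank and $\log(1/\delta)$ are comparable.
- We give a deterministic version that needs fewer iterations, and prove matching lower bounds on the iteration counts of both versions.

**Notation and other definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $v^{\otimes2}=vv^T$. The observations $x_1,\dots,x_n\in\mathbb R^p$ are independent copies of $X\sim P$, with mean $\mu$ and covariance $\Sigma\ne0$. We set
$$\sigma^2=\|\Sigma\|,\qquad r=\operatorname{tr}\Sigma/\sigma^2,\qquad k=\log(1/\delta),\qquad \ell=\log(n/k).$$
The average of the points indexed by $S$ is $\widehat\theta_S$. The letter $G$ always denotes an $N(0,\Sigma)$ vector.

## 2 Efficient Mean Estimation with Gaussian Errors

We use one assumption on the distribution.

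**Definition 1 (Bounded moments).** *For $q>2$, the law $P$ has $(q,\kappa)$-bounded moments if $\mathbb E|\langle X-\mu,u\rangle|^q\le\kappa^q(u^T\Sigma u)^{q/2}$ for all $u\in\mathbb R^p$.*

The usual benchmark is the sub-Gaussian rate
$$\mathrm{OPT}=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{n}}.$$
Theorem 1 of Anonymous assumes $q=4$ and $n\ge Cr^2\log^2(p/\delta)/k$. It shows that $\lceil Ck\rceil$ iterations of Filterpd give error $O(\mathrm{OPT})$ with probability $1-4\delta$.

Error $O(\mathrm{OPT})$ is attainable with only two moments (Lugosi & Mendelson, 2019), also in polynomial time (Hopkins, 2020). Diakonikolas et al. (2020) and Hopkins et al. (2020) obtained it by filtering bucket means. Oliveira et al. (2026) obtain it by reweighting the raw sample, with a trimming level of at least $\log(3/\delta)$.

The optimal constant is attained for $p=1$ and for $r\gg k^2$ (Lee & Valiant, 2022a;b). For $k\gg p\geq 2$, Gupta et al. (2024) lose a factor slightly below $\sqrt{2p/(p+1)}$, and they set aside the regime $k\asymp p$. Gaussian approximations are known for the univariate trimmed mean, far into the tail (Oliveira et al., 2025), and for maxima of trimmed means (Resende, 2024). For ordinary sums, the closest results are the Wasserstein bounds of Zhai (2018), Bonis (2020) and Fang & Koike (2023). The ordinary sum cannot satisfy our conclusion at high confidence, as Theorem 2 shows.

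Algorithm 1 describes Filterpd and our variant, Charged-Filterpd. They differ only in the choice of the deleted point. The variant accumulates scores instead of sampling from them, in the manner of the primal-dual covering algorithm of Bar-Yehuda & Even (1981).

**Algorithm 1** Filterpd and Charged-Filterpd

> **Require:** samples $x_1,\dots,x_n$, iterations $T$.
>
> Set $S=\{1,\dots,n\}$ and $b_i=0$ for all $i$. Repeat $T$ times:
>
> 1. Let $v$ be a top unit eigenvector of $V_S=\frac1n\sum_{i\in S}(x_i-\widehat\theta_S)^{\otimes2}$.
> 2. For $i\in S$, set $\tau_i=\langle v,x_i-\widehat\theta_S\rangle^2$. If all scores vanish, stop.
> 3. *Filterpd:* delete from $S$ one index, drawn with probability proportional to $\tau_i$.
>
>    *Charged-Filterpd:* let $\lambda=\min_{i\in S:\tau_i>0}(1-b_i)/\tau_i$, add $\lambda\tau_i$ to $b_i$ for each $i\in S$, and delete one index attaining the minimum.
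>
> **Return** $\widehat\theta=\widehat\theta_S$.

Our main result is the following.

**Theorem 1.** *For $q>2$, $\kappa\ge1$ and $\eta\in(0,1)$, there is $c=c(q,\kappa,\eta)>0$ with the following property. Suppose that $P$ has $(q,\kappa)$-bounded moments and that*
$$1\le k\le cn,\qquad T\le c\,n\,(k/n)^{q/(2q-2)}.\tag{1}$$
*Let $\widehat\theta$ be the output of*
$$\text{Filterpd with }\ T\ge\frac{(1+\eta)k}{\log\ell},\qquad\text{or Charged-Filterpd with }\ T\ge\Big\lfloor\frac{2(1+\eta)}{q-2}\cdot\frac k\ell\Big\rfloor.\tag{2}$$

*(a) For every orthogonal projection $\Pi$ of rank $d\le cn$, there is a coupling of $\widehat\theta$ and $G$ such that, with probability at least $1-\eta\delta$,*
$$\big\|\Pi\big(\widehat\theta-\mu-G/\sqrt n\big)\big\|\le\eta\big(\mathrm{OPT}+\sigma\sqrt{d/n}\big).$$

*(b) With no restriction on $p$ or $r$, there is a coupling such that, with probability at least $1-\eta\delta$,*
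$$\Big|\,\|\widehat\theta-\mu\|-\|G\|/\sqrt n\,\Big|\le\eta\,\mathrm{OPT}.$$

**Remarks:** The original choice $T=\lceil Ck\rceil$ satisfies (1) and (2) once $n/k$ exceeds a constant. Part (b) thus strengthens the earlier theorem for the same algorithm with the same tuning.

Suppose $p=O(r+k)$, as happens for well-conditioned $\Sigma$, and $n\gg p+k$. Then part (a) describes the whole error vector:
$$\widehat\theta=\mu+G/\sqrt n+o(\mathrm{OPT})\qquad\text{outside an event of probability }o(\delta).$$
So the Gaussian law governs all events as rare as $\delta$, convex or not, up to an enlargement by $o(\mathrm{OPT})$.

Two moments are not enough for the conclusion. If $X=\pm n$ with probability $1/(2n^2)$ each and $X=0$ otherwise, then $\sigma=1$, but $\widehat\theta=\mu$ with probability at least $1-1/n$. All proofs are in the appendix.

### 2.1 Exact Confidence Radii

Let $Q_\delta(\widehat\theta)=\inf\{t:\Pr(\|\widehat\theta-\mu\|>t)\le\delta\}$. Define $Q^\star_\delta$ by $\Pr(\|G\|/\sqrt n>Q^\star_\delta)=\delta$. No estimator has a radius below $Q^\star_\delta$ uniformly over the laws $N(\mu,\Sigma)$, even if $\Sigma$ is known. This classical fact follows from Anderson's inequality and a Gaussian prior on $\mu$ whose variance tends to infinity.

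**Corollary 1.** *In the setting of Theorem 1, with a possibly smaller $c(q,\kappa,\eta)$,*
$$(1-\eta)\,Q^\star_\delta\le Q_\delta(\widehat\theta)\le(1+\eta)\,Q^\star_\delta.$$

**Remarks:** This is stronger than matching the Gaussian concentration bound $\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt{2k/n}$, which is loose when $r\asymp k$. For example, take $\Sigma=I_p$, $k=p/2$ and $p\to\infty$. The concentration bound is $2\sqrt{p/n}$, while $Q^\star_\delta\approx1.774\sqrt{p/n}$.

## 3 Optimality of the Iteration Counts

Both thresholds in (2) have the right leading constant, even if one asks only for error $O(\mathrm{OPT})$.

**Theorem 2.** *Fix $q>2$, $\kappa>1$, $\eta\in(0,1)$ and $A\ge1$. There is $c>0$ such that, for $1\le k\le cn$, each statement below holds for some law on $\mathbb R$ with $(q,\kappa)$-bounded moments.*

*(a) If $T+1\le\frac{2(1-\eta)}{q-2}\cdot\frac k\ell$, then with probability greater than $\delta$, every $S$ with $|S|\ge n-T$ has $|\widehat\theta_S-\mu|>A\cdot\mathrm{OPT}$.*

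*(b) If $k\ge(q-2)\ell/\eta$ and $T\le(1-\eta)k/\log\ell$, then Filterpd has error greater than $A\cdot\mathrm{OPT}$ with probability greater than $\delta$.*

**Remarks:** Part (a) applies even to a deletion rule that knows $\mu$. Take $q=4$ and $\delta=n^{-s}$, with $s>0$ a fixed non-integer. For large $n$, exactly $\lfloor s\rfloor$ deletions are then necessary and sufficient for the sub-Gaussian rate. The earlier theorem uses order $s\log n$.

## 4 Discussion

Deleting asymptotically the fewest points compatible with the sub-Gaussian rate already restores the Gaussian law of the error. Our results have three limitations. They need more than two moments, unlike the constant-factor bounds cited in Section 2. The remainder we prove decays slowly in $n/k$, so the constant $c$ is not of practical size. Finally, Theorem 2 concerns subsample averages and is not a lower bound on the running time of general estimators.

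## References

Anonymous. Efficient estimators for heavy-tailed machine learning. Manuscript under double-blind review.

R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 2020.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.

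X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.*, 2023.

S. Gupta, S. Hopkins, and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

S. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.

K. Khudiakova, J. Maas, and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. Preprint, 2024.

J. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS 2021*, 2022a.

J. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 2022b.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

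R. Oliveira, P. Orenstein, and Z. Rico. Finite-sample properties of the trimmed mean. Preprint, 2025.

R. Oliveira, Z. Rico, and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

L. Resende. Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. Preprint, 2024.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.

## A Proof of Theorem 1

We scan the sample forwards to select a core $H$ with bounded second moments. We show that the filter returns nearly the average of $H$. We then scan the sample backwards to couple the sum over $H$ to a Gaussian. Both scans are used only in the analysis.

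By translation, assume $\mu=0$. Constants $C$ depend only on $q,\kappa,\eta$. An $o(1)$ term tends to zero as $c\to0$, uniformly in everything except these three parameters. Note that $\ell\ge\log(1/c)$. Put
$$\nu=\frac q2-1,\qquad K=k+\log\frac{20}\eta,\qquad \Lambda=\sigma^2+\frac{\operatorname{tr}\Sigma}K,\qquad \rho=\sqrt{K\Lambda}.$$
Then $K\le Ck$, $\rho\le C\sqrt n\,\mathrm{OPT}$ and $20e^{-K}=\eta\delta$. For $B\succeq0$, diagonalizing $B$ and applying Minkowski's inequality gives
$$\|X^TBX\|_{L^{q/2}}\le\kappa^2\operatorname{tr}(B\Sigma).\tag{3}$$

### A.1 A sequentially selected core

We use a determinant version of the barrier method of Batson et al. (2012) and Srivastava & Vershynin (2013).

**Lemma 1.** *There are sets $F_i\subset\mathbb R^p$, determined by $x_1,\dots,x_{i-1}$, with $P(F_i^c)\le(2\kappa^2K/n)^{q/2}$ and the following property. Let*
$$H=\{i:x_i\in F_i\},\qquad m=n-|H|,\qquad M=\frac1n\sum_{i\in H}x_i^{\otimes2}.$$
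*With probability at least $1-e^{-K}$,*
$$m\le\Big(1+\frac\eta2+o(1)\Big)\frac K{\nu\ell},\qquad\|M\|\le C\Lambda,\qquad\operatorname{tr}M\le CK\Lambda.\tag{4}$$

*Proof.* Set $u=12n\operatorname{tr}\Sigma/(\eta K)$ and $N_0=uI$. Given $N_{i-1}\succ0$, let $t_i\ge0$ be the least real number for which
$$R_i=\big(N_{i-1}+(6+t_i)\Sigma\big)^{-1}\quad\text{satisfies}\quad\pi_i:=\operatorname{tr}(R_i\Sigma)\le K/n.$$
By continuity, $t_i\pi_i=t_iK/n$. Define
$$F_i=\{x:x^TR_ix\le\tfrac12\},\qquad s_i=x_i^TR_ix_i,\qquad N_i=R_i^{-1}-x_i^{\otimes2}\mathbf 1\{i\in H\}.$$
Then $N_i\succ0$. By (3) and Markov's inequality,
$$P(F_i^c)\le(2\kappa^2\pi_i)^{q/2}\le\pi_i/\Gamma,\qquad\text{where }\Gamma=(2\kappa^2)^{-q/2}(n/K)^\nu.$$

Let $L_i=e^{s_i}/(1-s_i)$ if $i\in H$, and $L_i=\Gamma$ otherwise. Since $e^s/(1-s)\le1+5s$ on $[0,\frac12]$, the mean of $L_i$ given the past is at most $1+6\pi_i$. Hence $\mathbb E\prod_iL_ie^{-6\pi_i}\le1$. With probability at least $1-e^{-K}$, therefore,
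$$\sum_{i\in H}s_i-\sum_{i\in H}\log(1-s_i)+m\log\Gamma\le K+6\sum_i\pi_i.\tag{5}$$

Concavity of $\log\det$ gives $\log\det R_i^{-1}-\log\det N_{i-1}\ge(6+t_i)\pi_i$. For $i\in H$, subtracting $x_i^{\otimes2}$ multiplies the determinant by $1-s_i$. Let $t=\sum_it_i$. Since $N_n=uI+(6n+t)\Sigma-nM$,
$$6\sum_i\pi_i+\frac{tK}n+\sum_{i\in H}\log(1-s_i)\le\log\det\frac{N_n}u\le\frac{(6n+t)\operatorname{tr}\Sigma}u\le\frac{\eta K}2+\frac{tK}{6n}.$$
Adding this to (5) yields
$$\sum_{i\in H}s_i+\frac{5tK}{6n}+m\log\Gamma\le\Big(1+\frac\eta2\Big)K.$$
As $\log\Gamma=(1-o(1))\nu\ell>0$, this proves the bound on $m$. It also gives $t\le2n$ and $\sum_Hs_i\le2K$. Both $nM$ and each $R_i^{-1}$ are then at most $uI+8n\Sigma\preceq Cn\Lambda I$. This bounds $\|M\|$ and gives $\|x_i\|^2\le Cn\Lambda s_i$. Summing over $H$ bounds $\operatorname{tr}M$. ∎

From now on, $W=n^{-1/2}\sum_{i\in H}x_i$.

### A.2 Small subsets of the core

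The next proof uses Gaussian perturbations of the direction, following Catoni & Giulini (2017).

**Lemma 2.** *Outside an event of probability $2e^{-K}$, (4) implies that for all $t\ge0$ and all $I\subset H$ with $|I|\le t$,*
$$\frac1{\sqrt n}\Big\|\sum_{i\in I}x_i\Big\|\le o(\rho)+C\big(\sqrt{\operatorname{tr}\Sigma}+\sigma\sqrt t\big)(t/n)^{1/2-1/q}.\tag{6}$$

*Proof.* Let $R(\beta)=(\sigma^2+\operatorname{tr}\Sigma/\beta)^{1/2}(n/\beta)^{1/q}$, a decreasing function. Fix $\beta\ge1$ and $\omega\ge2$. Let $N(z)$ count the indices with $\langle x_i,z\rangle>\omega R(\beta)$, and let $\bar N(z)=\mathbb EN(z)$. With $\lambda=q\log\omega$, the function $\psi(z)=\lambda N(z)-e^\lambda\bar N(z)$ satisfies $\mathbb Ee^{\psi(z)}\le1$.

Write $\gamma_u$ for the law $N(u,I/\beta)$. By Markov's inequality, $\int e^\psi d\gamma_0\le e^\beta$ with probability at least $1-e^{-\beta}$. On this event, the Donsker–Varadhan inequality gives, for all unit $u$,
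$$\int\psi\,d\gamma_u\le\mathrm{KL}(\gamma_u\|\gamma_0)+\log\int e^\psi d\gamma_0\le3\beta/2.$$
By symmetry, $\int N\,d\gamma_u\ge N(u)/2$. By Definition 1,
$$\int\bar N\,d\gamma_u\le\frac{n\kappa^q}{(\omega R(\beta))^q}\int(z^T\Sigma z)^{q/2}d\gamma_u(z)\le C\beta\omega^{-q}.$$
Thus $N(u)\le C\beta/\log\omega$ for all unit $u$.

Apply this once with $\beta=K$ and $\omega=\ell$. Apply it also with $\beta=2^jK$ for each $j\ge1$, taking $\omega$ to be a constant large enough that the count is at most $\beta/2$. The total failure probability is at most $2e^{-K}$. In every direction, only $o(K)$ projections now exceed $\ell R(K)$, and for $s>K$ the $s$-th largest projection is at most $CR(s)$. Treating the first group by Cauchy–Schwarz,
$$\sum_{i\in I}\langle x_i,u\rangle\le\sqrt{o(K)\,n\|M\|}+K\ell R(K)+C\sum_{1\le s\le t}R(s).$$
The first term is $o(\sqrt n\rho)$. So is the second, which equals $\sqrt n\rho\,\ell(K/n)^{1/2-1/q}$. Since $1/2+1/q<1$, the last is at most $C(\sigma t+\sqrt{t\operatorname{tr}\Sigma})(n/t)^{1/q}$. ∎

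### A.3 The filter follows the core

**Lemma 3.** *Fix a sample satisfying (4) and (6). With probability at least $1-e^{-K}$ over the choices of the algorithm,*
$$\|\sqrt n\,\widehat\theta-W\|\le o(\rho+\|W\|).$$

*Proof.* Let $|S|\ge n-T$ and $S'=S\cap H$, so that $|S'|=(1-o(1))n\ge n/2$. The identity $|S'|(\widehat\theta_S-\widehat\theta_{S'})=\sum_{i\in S\setminus H}(x_i-\widehat\theta_S)$ gives
$$\|\widehat\theta_S-\widehat\theta_{S'}\|\le\sqrt{mn\|V_S\|}\,/\,|S'|.\tag{7}$$
The scores over $S$ sum to $n\|V_S\|$, while
$$\sum_{i\in S'}\tau_i=\sum_{i\in S'}\langle v,x_i-\widehat\theta_{S'}\rangle^2+|S'|\langle v,\widehat\theta_S-\widehat\theta_{S'}\rangle^2\le n\|M\|+2m\|V_S\|.$$
Call $S$ *inflated* if $\|V_S\|>\|M\|\,\ell/\log\ell$. Since $m/n\le Ce^{-\ell}$, the core holds at most a fraction $\varphi=2(\log\ell)/\ell$ of the total score of an inflated set. Deleting a point decreases $V_S$ in the semidefinite order. So if the final set is inflated, all earlier sets are too.

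We show that the final set is not inflated. If $m=0$, this follows from $V_S\preceq M$. If $m\ge1$, then (4) forces $K\ge\nu\ell/2$, and so $K=(1+o(1))k$. We treat the two algorithms in turn.

*Charged-Filterpd.* Suppose the final set is inflated, and run one more iteration. Each of the $T+1$ deleted points has charge $b_i=1$. At least a fraction $1-\varphi$ of all charge went to the $m$ points outside $H$, and no charge exceeds one. Hence
$$T+1\le\frac m{1-\varphi}\le\frac{(1+\eta)k}{\nu\ell},$$
contradicting (2).

*Filterpd.* If the final set is inflated, at least $T-m$ iterations deleted a core point from an inflated set. By (2) and (4), $m=o(T)$. The probability of this event is therefore at most
$$2^T\varphi^{T-m}=e^{-(1-o(1))T\log\ell}\le e^{-K}.$$

When the final set $S$ is not inflated, (4) and (7) give $\sqrt n\|\widehat\theta_S-\widehat\theta_{S'}\|\le C\rho/\sqrt{\log\ell}$. Moreover,
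$$\sqrt n\,\widehat\theta_{S'}=\frac n{|S'|}\Big(W-\frac1{\sqrt n}\sum_{i\in H\setminus S}x_i\Big).$$
By (1), $T/n\le c$ and $\sqrt n(T/n)^{1-1/q}=o(\sqrt k)$. The subtracted term is therefore $o(\rho)$ by (6). ∎

### A.4 Coupling the core to a Gaussian

We add one summand at a time to a Gaussian vector and transport the result back to a Gaussian, as in Zhai (2018). To control high moments of the transport error under heavy tails, we let the Gaussian vector reject a summand.

Let $\alpha=\min\{q-2,1\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

**Lemma 4.** *Let $D\ge1$ and $0<\varepsilon D\le1/(2\|\chi'\|_\infty)$. Let $\xi$ be centered, of dimension at most $D$, with identity covariance and $(q,\kappa)$-bounded moments. Let $E$ be an event with $\Pr(E^c)\le(2\kappa^2)^{q/2}(\varepsilon D)^{1+\alpha/2}$, and put $h=\sqrt\varepsilon\,\xi\mathbf 1_E$. Let $Z$ be an independent standard Gaussian vector. Accept $h$ with probability $\chi(\langle Z,h\rangle+\|h\|^2/2)$, and set $Y=Z+h\mathbf 1\{\text{accept}\}$.*

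*Then $Y$ can be coupled with $Y'\sim N(0,(1+\varepsilon)I)$ so that*
$$\|Y-Y'\|_{L^D}\le C\varepsilon\sqrt D\,(\varepsilon D)^{\alpha/2}.$$
*Furthermore, $\|\Pr(\text{reject}\mid Y)\|_{L^D}\le C(\varepsilon D)^{1+\alpha/2}$.*

*Proof.* For fixed $y$, write $s=\langle y,h\rangle$ and $b=\|h\|^2/2$. The density of $Y$ relative to the standard Gaussian law is
$$f(y)=\mathbb E\,\phi(s,b),\qquad\phi(s,b)=\chi(s-b)e^{s-b}+1-\chi(s+b).$$
We have $e^{-2}(1-2b\|\chi'\|_\infty)\le\phi\le1+e^2$ and $2\mathbb Eb\le\varepsilon D$. Hence $e^{-2}/2\le f\le1+e^2$.

The derivatives of $\phi$ of each order are bounded, and $\phi(s,0)=e^s$ for $|s|\le1$. Considering the cases $|s|+\|h\|\le1$ and $|s|+\|h\|>1$ gives
$$|\phi-1|\le C(|s|+\|h\|)^\alpha,\qquad|\partial_s\phi-1-s|\le C(|s|+\|h\|)^{1+\alpha}.$$
Put $w=w(y)=\sqrt\varepsilon(\|y\|+\sqrt D)$. By (3), the $L^{2+\alpha}$ norm of $|s|+\|h\|$ is at most $\kappa w$. Thus $|f-1|\le Cw^\alpha$. For a unit vector $u$, Hölder's inequality gives
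$$\begin{aligned}
|\mathbb E(\partial_s\phi-1-s)\langle h,u\rangle|&\le C\sqrt\varepsilon\,w^{1+\alpha},\\
|\mathbb E\langle h,u\rangle|&\le\kappa\sqrt\varepsilon\Pr(E^c)^{\frac{1+\alpha}{2+\alpha}}\le C\sqrt\varepsilon\,w^{1+\alpha},\\
|\mathbb E\,s\langle h,u\rangle-\varepsilon\langle y,u\rangle|&\le\kappa^2\varepsilon\|y\|\Pr(E^c)^{\frac\alpha{2+\alpha}}\le C\sqrt\varepsilon\,w^{1+\alpha}.
\end{aligned}$$
Since $\nabla f=\mathbb E[\partial_s\phi\;h]$, we get $\|\nabla f(y)-\varepsilon y\|\le C\sqrt\varepsilon\,w^{1+\alpha}$. Using $\varepsilon\|y\|\le\sqrt\varepsilon\,w$ and $\varepsilon\le w^\alpha$, it follows that
$$\Delta(y):=\frac{\nabla f(y)}{f(y)}-\frac{\varepsilon y}{1+\varepsilon}\quad\text{satisfies}\quad\|\Delta(y)\|\le C\sqrt\varepsilon\,w^{1+\alpha}.$$
Because $f\le C$, Gaussian moment bounds give $\|w(Y)\|_{L^{3D}}\le C\sqrt{\varepsilon D}$. Therefore $\|\Delta(Y)\|_{L^D}\le C\varepsilon\sqrt D(\varepsilon D)^{\alpha/2}$.

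We now use the synchronous coupling of Langevin diffusions, as in Khudiakova et al. (2024). The logarithm of the Lebesgue density of $Y$ has gradient $-y/(1+\varepsilon)+\Delta(y)$. This gradient is Lipschitz, because $1/f$, $\nabla f$ and $\nabla^2f$ are bounded. So the laws of $Y$ and $Y'$ are stationary for
$$dU_t=\Big(-\frac{U_t}{1+\varepsilon}+\Delta(U_t)\Big)dt+\sqrt2\,dB_t,\qquad dU'_t=-\frac{U'_t}{1+\varepsilon}\,dt+\sqrt2\,dB_t.$$
Start both in stationarity and drive them by the same Brownian motion. Then
$$U_t-U'_t=e^{-t/(1+\varepsilon)}(U_0-U'_0)+\int_0^te^{-(t-t')/(1+\varepsilon)}\Delta(U_{t'})\,dt'.$$
Letting $t\to\infty$ shows that an $L^D$-optimal coupling has cost at most $(1+\varepsilon)\|\Delta(Y)\|_{L^D}$. This proves the first claim. The second follows from
$$\Pr(\text{reject}\mid Y=y)=\frac{\mathbb E[1-\chi(s+b)]}{f(y)}\le C\Pr(|s|+\|h\|>1)\le Cw(y)^{2+\alpha}.\qquad∎$$

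**Lemma 5.** *Let $B$ be a fixed matrix with $p$ columns and rank at most $d$. Put $D=d+K$ and $L=\log(n/D)$, and suppose that $L$ exceeds a sufficiently large constant. On an extension of the probability space there are $G\sim N(0,\Sigma)$ and $J\subset H$ such that, with probability at least $1-3e^{-K}$,*
$$|J|\le\frac{CD}L,\qquad\Big\|B\Big(W-\frac1{\sqrt n}\sum_{i\in J}x_i-G\Big)\Big\|\le C\|B\Sigma^{1/2}\|\sqrt{D/L}.$$

*Proof.* Let the rows of $O$ be an orthonormal basis of the row space of $B\Sigma^{1/2}$. Set $\xi_i=O\Sigma^{-1/2}x_i$, using the pseudoinverse if needed. These vectors have identity covariance and $(q,\kappa)$-bounded moments, and $Bx_i=B\Sigma^{1/2}O^T\xi_i$. Put $\varepsilon=L/n$ and $h_i=\sqrt\varepsilon\,\xi_i\mathbf 1\{x_i\in F_i\}$. We have $K/n\le\varepsilon D=Le^{-L}$. By Lemma 1, the law of $h_i$ given $x_{<i}$ therefore meets the conditions of Lemma 4.

*Construction.* Let $Z_n$ be standard Gaussian and independent of the sample. For $i=n,n-1,\dots,1$, do the following with fresh randomness.

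1. Form $Y_i$ from $Z_i$ and $h_i$ as in Lemma 4. Put $i$ in $J$ if $h_i$ is rejected.
2. Draw $Y_i'$ given $(Y_i,x_{<i})$ from the coupling of Lemma 4 for the law of $h_i$ given $x_{<i}$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).
3. Draw $\zeta_i\sim N(0,(1+\varepsilon)I)$, and set
$$Z_{i-1}=\frac{Y_i'+\sqrt\varepsilon\,\zeta_i}{1+\varepsilon},\qquad g_i=\frac{\sqrt\varepsilon\,Y_i'-\zeta_i}{1+\varepsilon}.$$

A zero summand is always accepted, so $J\subset H$.

We claim that $Z_i,g_{i+1},\dots,g_n$ are independent standard Gaussian vectors, jointly independent of $x_{\le i}$. This holds for $i=n$. Suppose it holds for $i$. Given $(x_{<i},g_{>i})$, the vectors $Z_i$ and $x_i$ are independent with their original laws, and $F_i$ is fixed. So $Y_i'$ is conditionally $N(0,(1+\varepsilon)I)$. By step 3, $Z_{i-1}$ and $g_i$ are conditionally independent and standard Gaussian, which proves the claim for $i-1$. This step is the reason the two scans run in opposite orders.

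*Coupling error.* The vector $g=n^{-1/2}\sum_ig_i$ is standard Gaussian. Summing the identities $Y_i'=Z_{i-1}+\sqrt\varepsilon\,g_i$ gives
$$\frac1{\sqrt n}\sum_{i\in H\setminus J}\xi_i-g=\frac1{\sqrt L}\Big(Z_0-Z_n+\sum_i(Y_i-Y_i')\Big).$$
By Lemma 4, the $L^D$ norm of the right side is at most
$$C\sqrt{D/L}\,\big(1+L(Le^{-L})^{\alpha/2}\big)\le C\sqrt{D/L}.$$
Markov's inequality gives the same bound, times $e$, with probability at least $1-e^{-D}$. Now take $G=\Sigma^{1/2}(O^Tg+(I-O^TO)g')$, where $g'\sim N(0,I_p)$ is independent. Then $BG=B\Sigma^{1/2}O^Tg$, which proves the second assertion.

*Number of rejections.* Let $\mathcal F_i$ be generated by $x_{<i}$, $Y_1,\dots,Y_i$ and $J\cap\{1,\dots,i-1\}$. These form a filtration, and $\{i\in J\}\in\mathcal F_{i+1}$. The variables $Y_j$ and $\mathbf 1\{j\in J\}$ with $j<i$ are built from $(x_{<i},Y_i)$ and fresh randomness. Hence
$$p_i:=\Pr(i\in J\mid\mathcal F_i)=\Pr(i\in J\mid x_{<i},Y_i).$$
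With $\lambda=\alpha L/4$, Lemma 4 gives
$$\Big\|\sum_ip_i\Big\|_{L^D}\le Cn(\varepsilon D)^{1+\alpha/2}\le CDe^{-\lambda}.$$
Successive conditioning gives $\mathbb E\exp(\lambda|J|-e^\lambda\sum_ip_i)\le1$. Two applications of Markov's inequality now yield $\lambda|J|\le CD$ with probability at least $1-2e^{-D}$. ∎

### A.5 Completing the proof

We use two standard facts about Gaussian vectors.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2K}$ with probability at most $e^{-K}$.
- If $\Phi$ is a $d\times p$ matrix with independent $N(0,1/d)$ entries and $N\succeq0$, then $\mathbb E\|\Phi N^{1/2}\|\le\|N\|^{1/2}+\sqrt{\operatorname{tr}N/d}$. This is the Chevet–Gordon inequality.

*Part (b).* We reduce the dimension by a Johnson–Lindenstrauss map. Take $\Phi$ as above, independent of the sample, with $d=\lceil K\sqrt\ell\,\rceil$. Conditionally on $\Phi$, apply Lemma 5 with $B=\Phi$. Here $D\le3K\sqrt\ell$ and $L=(1-o(1))\ell$. The conditional law of $G$ does not depend on $\Phi$. So each of $G$ and $W$ is separately independent of $\Phi$.

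The two facts and (4) give the following bounds, outside events of total probability $7e^{-K}$:
$$\|\Phi\Sigma^{1/2}\|+\|\Phi M^{1/2}\|\le C\sqrt\Lambda,\qquad\|G\|\le C\rho,$$
$$\|\Phi W\|=(1+o(1))\|W\|,\qquad\|\Phi G\|=(1+o(1))\|G\|.$$
By Cauchy–Schwarz, $n^{-1/2}\|\Phi\sum_Jx_i\|\le\sqrt{|J|}\,\|\Phi M^{1/2}\|$. Lemma 5 therefore gives
$$\|\Phi(W-G)\|\le C\sqrt{\Lambda D/L}\le C\rho\,\ell^{-1/4}.$$
It follows that $\big|\|W\|-\|G\|\big|=o(\rho)$, and in particular $\|W\|\le C\rho$. Lemma 3 then gives
$$\|\sqrt n\,\widehat\theta-W\|=o(\rho).\tag{8}$$
The failure probabilities of Lemmas 1, 2, 3 and 5 and of the Gaussian bounds sum to at most $14e^{-K}\le\eta\delta$. Since $\rho\le C\sqrt n\,\mathrm{OPT}$, part (b) follows for small $c$.

*Part (a).* The event that (4), (6) and (8) hold concerns only the sample and the algorithm. We have just shown that it has probability at least $1-14e^{-K}$. Apply Lemma 5 afresh with $B=\Pi$, so that $D=d+K=o(n)$ and $|J|\le D$. Bounding the sum over $J$ by (6),
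$$\|\Pi(W-G)\|\le C\sigma\sqrt{D/L}+o(\rho)+C\big(\sqrt{\operatorname{tr}\Sigma}+\sigma\sqrt D\big)(D/n)^{1/2-1/q}=o(\rho+\sigma\sqrt d).$$
Together with (8), this proves part (a), with failure probability at most $17e^{-K}\le\eta\delta$. ∎

## B Proof of Corollary 1

Apply Theorem 1(b) with a parameter $\eta'\le\eta/8$, for which (2) still holds. It gives
$$Q^\star_{(1+2\eta')\delta}-\eta'\,\mathrm{OPT}\le Q_\delta(\widehat\theta)\le Q^\star_{(1-2\eta')\delta}+\eta'\,\mathrm{OPT}.$$
Both levels are below $1/2$, since $\delta\le1/e$.

Let $\Psi$ be the standard normal tail function. By the Gaussian isoperimetric inequality, $\Pr(\|G\|>t)=\Psi(x)$ implies $\Pr(\|G\|>t+\sigma s)\le\Psi(x+s)$ for $s\ge0$. Also, $\Psi(x+s)\le e^{-s/2}\Psi(x)$ for $x,s\ge0$. The two Gaussian quantiles above therefore differ by $O(\eta'\sigma/\sqrt n)$, and $Q^\star_\delta$ lies between them.

It remains to compare $\mathrm{OPT}$ with $Q^\star_\delta$. Projecting on a top eigenvector shows that $\sqrt nQ^\star_\delta$ is at least a universal multiple of $\sigma\sqrt k$. It is also at least the median of $\|G\|$, which is within $O(\sigma)$ of $\sqrt{\operatorname{tr}\Sigma}$. Thus $\mathrm{OPT}=O(Q^\star_\delta)$, and it suffices to take $\eta'$ to be a small universal multiple of $\eta$. ∎

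## C Proof of Theorem 2

Constants and $o(1)$ terms may now also depend on $A$. Put $\nu=q/2-1$ and $z=k/(\nu\ell)$. Take $m=\lfloor(1-\eta/2)z\rfloor$ in part (a), and $m=\lfloor\eta z/2\rfloor$ in part (b). The hypotheses give $m\ge1$, so $\eta z/4\le m\le z$ in both cases. Set
$$R=\frac{8A\sqrt{nk}}{\eta m},\qquad\pi=\tfrac12\min\{1,\kappa^q-1\}\,R^{-q}.$$
Let $X=\pm R$ with probability $\pi$ each, and let $X$ be a fair sign otherwise. Then $\mu=0$, $1\le\sigma^2\le2$ and $\mathbb E|X|^q\le\kappa^q$. So $X$ has $(q,\kappa)$-bounded moments, and $\mathrm{OPT}\le3\sqrt{k/n}$.

Let $\mathcal E$ be the event that exactly $m$ observations equal $+R$, that the others are signs with a nonnegative sum, and that each sign occurs at least $n/4$ times. Up to constant factors, $n\pi/m$ equals $(m/k)^{q-1}(k/n)^\nu$, which is $e^{-(1+o(1))\nu\ell}$. In particular $n\pi=o(m)$. Hence
$$\Pr(\mathcal E)\ge\frac14\binom nm\pi^m(1-2\pi)^n\ge\frac14\Big(\frac{n\pi}m\Big)^me^{-4n\pi}=e^{-(1+o(1))\nu\ell m}.$$

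*Part (a).* Here $\nu\ell m\le(1-\eta/2)k$, so $\Pr(\mathcal E)>\delta$. Also $m-T\ge\eta z/2\ge\eta m/2$. On $\mathcal E$, deleting at most $T$ points leaves a sum of at least $(m-T)R\ge4A\sqrt{nk}$. The remaining average thus exceeds $A\cdot\mathrm{OPT}$.

*Part (b).* On $\mathcal E$, at least $n/5$ disjoint pairs of opposite signs survive all $T$ iterations. Each pair has total score at least $2$, whatever the current mean. The total score of all surviving points is at most $n+mR^2\le Cn\ell$. Each iteration therefore deletes a sign with conditional probability at least $1/(C\ell)$. The probability that $\mathcal E$ occurs and only signs are deleted is at least
$$e^{-(1+o(1))\eta k/2}(C\ell)^{-T}\ge e^{-(1-\eta/2+o(1))k}>\delta.$$
On this event, the surviving points sum to at least $mR-T\ge4A\sqrt{nk}$. The error again exceeds $A\cdot\mathrm{OPT}$. ∎
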